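\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts,dsfont}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}{\textbf{Assumption}}

\begin{document}

\title{The price of searching for the groups in quantile inference for heterogeneous data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Einmahl and He (2026) shorten the classical confidence interval for a quantile when $n$ independent observations fall into known groups of identically distributed ones. We determine how much of this gain can be guaranteed when the grouping is only known to be one of $K$ candidates, each with groups of at least a fixed size $m\ge2$. For continuous data with scaled variance at most $v$, where $nv\to\infty$, we find the asymptotic minimax expected length in ranks, including its constant, for the least favorable list of candidates. The lower bound holds for all asymptotically valid intervals, and a rank-based interval attains it. For $K=1$ the interval of Einmahl and He is optimal. If $v$ is bounded away from the i.i.d.\ variance, their length can be retained for all lists if and only if $\log K=o(nv)$. For the median with $m=2$, a list of $2^{n/2}$ candidates can remove the entire gain.
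\end{abstract}

\section{Introduction}

A sample quantile can be considerably more precise for heterogeneous data than for i.i.d.\ data; see Chapter~25 of Shorack and Wellner (1986). Consider a triangular array of independent observations
\[
X_i\sim F_{n,i},\qquad 1\le i\le n,
\]
with continuous distribution functions $F_{n,i}$. The target is $\bar Q_n(\tau)$, the left-continuous inverse of $\bar F_n=n^{-1}\sum_iF_{n,i}$ at a fixed level $\tau\in(0,1)$. Einmahl and He (2026) turn the extra precision into a shorter confidence interval. They use a partition of the sample into groups of at least two identically distributed observations, and they estimate the reduced variance within the groups.

Their estimator requires the partition to be known. Often there are many plausible partitions, one for each choice of matching variables, distance or classification tree. It is tempting to try them all and report the shortest interval. For one fixed partition a mistake only makes the variance estimate conservative. In a long search, however, some partition will make the data look heterogeneous by chance.

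We ask what any procedure must pay for such a search. Fix an integer $m\ge2$. A \emph{list} $\mathcal P_n$ is a nonempty, nonrandom collection of at most $K_n$ partitions of $\{1,\dots,n\}$, all of whose groups have at least $m$ elements. A partition is \emph{correct} if the $F_{n,i}$ agree within each of its groups.

\begin{assumption}\label{ass:list}
For all $n\ge m$, the list $\mathcal P_n$ contains a correct partition.
\end{assumption}

\noindent
The setting of Einmahl and He (2026) is $K_n=1$ and $m=2$. For arbitrary $K_n$, and under their condition on the variance, we prove an asymptotic lower bound on the length of all valid intervals for the least favorable list. We also construct an interval that meets this bound for every list. The bound moves continuously from the length of their interval to the i.i.d.\ length as the list grows.

Earlier work treats groupings that do not depend on the outcomes. Conservative variance estimators based on such groupings are studied by Abadie and Imbens (2008) and Bai et al.\ (2025). Ye (2026) gives variance-adaptive confidence regions for binary data in known groups, and Mattner and Tasto (2015) give optimal one-sided bounds based on the total count alone. We know of no earlier lower bound for the selection of a grouping. Taking the worst list of a given size follows the theory of aggregation (Tsybakov, 2003). Our lists are built with the soft covering method of Wyner (1975), and the variational problem that gives the constant resembles his relaxed common information; see also Sula and Gastpar (2019).

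Section~\ref{sec:main} states the results and Section~\ref{sec:ex} evaluates them in examples. Section~\ref{sec:proofs} contains the proofs.

\section{Main Results}\label{sec:main}

Let $\widehat F$ and $\widehat Q$ be the empirical distribution and quantile functions, and put
\[
B_i=\mathds 1\{X_i\le\bar Q_n(\tau)\},\qquad
\widehat B_i=\mathds 1\{X_i\le\widehat Q(\tau)\},\qquad p_i=EB_i.
\]
The $p_i$ have average $\tau$. The scaled variance, that of $n^{1/2}\widehat F(\bar Q_n(\tau))$, is
\[
V_n=n^{-1}\sum_{i=1}^np_i(1-p_i)\le\tau(1-\tau).
\]
We keep the Lindeberg condition of Einmahl and He (2026).

\begin{assumption}\label{ass:var}
$nV_n\to\infty$ as $n\to\infty$.
\end{assumption}

For $b\in\{0,1\}^k$ with sum $|b|$, let $D(b)=|b|(k-|b|)/(k-1)$. For a partition $\pi$, let $D_\pi(b)=\sum_{J\in\pi}D(b_J)$, where $b_J=(b_i)_{i\in J}$. The estimator of Einmahl and He (2026) is $D_\pi(\widehat B)/n$, so the search returns
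\[
\widehat V_{\min}=\min_{\pi\in\mathcal P_n}D_\pi(\widehat B)/n.
\]

To correct this minimum, let $Y$ be a vector of $m$ independent Bernoulli$(p)$ variables and define, for $\lambda\ge0$ and $p\in[0,1]$,
\begin{equation}\label{eq:Lambda}
\Lambda(\lambda,p)=\sup_{h\in\mathbb R}\Bigl\{hp-m^{-1}\log E\exp\bigl(h|Y|-\lambda D(Y)\bigr)\Bigr\}.
\end{equation}
For $v,\kappa\ge0$, call a probability measure $\mu$ on $[0,1]$ \emph{feasible} if it has mean $\tau$ and
\[
\int\Lambda(\lambda,p)\,d\mu(p)\le\lambda v+\kappa\qquad\text{for all }\lambda>0.
\]
The central quantity of this article is
\[
W(v,\kappa)=\sup\Bigl\{\int p(1-p)\,d\mu(p):\ \mu\text{ feasible}\Bigr\}.
\]
Here $\mu$ stands for the empirical distribution of the $p_i$. Informally, $W(v,\kappa)$ is the largest variance that a search through $e^{n\kappa}$ partitions can disguise as $v$. It is often equal to the simpler quantity
\[
\Psi(v,\kappa)=\inf_{\lambda>0}\frac{\lambda v+\kappa}{4\Lambda(\lambda,1/2)},
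\]
where, by symmetry,
\[
\Lambda(\lambda,1/2)=-\frac1m\log\Bigl\{2^{-m}\sum_{j=0}^m\binom mje^{-\lambda j(m-j)/(m-1)}\Bigr\}.
\]

\begin{proposition}\label{prop:W}
The functions $W$ and $\Psi$ are continuous, concave and nondecreasing on $[0,\infty)^2$. We have $W(v,0)=\min\{v,\tau(1-\tau)\}$, and $W(v,\kappa)=\tau(1-\tau)$ for $\kappa\ge\log2$. With $\tau_*=\min(\tau,1-\tau)$,
\begin{equation}\label{eq:sandwich}
\min(\Psi,\tau_*/2)\le W\le\Psi.
\end{equation}
In particular, $W=\min(\Psi,1/4)$ for the median.
\end{proposition}

Fix $\alpha\in(0,1)$, let $z=\Phi^{-1}(1-\alpha/2)$, and write $\kappa_n=n^{-1}\log K_n$. Inverting as in Woodruff (1952) and Einmahl and He (2026), we define
\[
\widehat W=W(\widehat V_{\min},\kappa_n),\qquad
\widehat c=z(\widehat W/n)^{1/2},\qquad
\widehat C_n=\bigl(\widehat Q(\tau-\widehat c),\,\widehat Q(\tau+\widehat c)\bigr),
\]
with $\widehat Q(u)=-\infty$ for $u\le0$ and $\widehat Q(u)=\infty$ for $u>1$.

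Since no density is assumed, we measure the length of an interval $C$ by the number $N(C)$ of observations in it. Throughout, $v_n\in(0,\tau(1-\tau)]$ is a sequence with $nv_n\to\infty$, and
\[
L_n(C)=\sup\bigl\{EN(C):\ \mathcal P_n\text{ contains a correct partition and }V_n\le v_n\bigr\}.
\]
The supremum is over $(F_{n,1},\dots,F_{n,n})$, with $\sup\emptyset=0$. We call intervals $C_n$ \emph{valid} if
\begin{equation}\label{eq:valid}
\liminf_{n\to\infty}P\bigl(\bar Q_n(\tau)\in C_n\bigr)\ge1-\alpha
\end{equation}
for every array satisfying Assumptions~\ref{ass:list} and~\ref{ass:var}.

\begin{theorem}\label{thm:upper}
For every sequence of lists, $\widehat C_n$ satisfies \eqref{eq:valid} under Assumption~\ref{ass:var} alone, and
\[
L_n(\widehat C_n)\le(1+o(1))\,2z\{nW(v_n,\kappa_n)\}^{1/2}.
\]
\end{theorem}

The main result is that this cannot be improved.

\begin{theorem}\label{thm:lower}
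For all sequences $K_n\ge1$ and $v_n$ as above, there are lists $\mathcal P_n$ of at most $K_n$ partitions such that all valid intervals $C_n$ satisfy
\[
L_n(C_n)\ge(1-o(1))\,2z\{nW(v_n,\kappa_n)\}^{1/2}.
\]
\end{theorem}

The intervals in Theorem~\ref{thm:lower} may be randomized, need not be rank-based, and may use both $v_n$ and Assumption~\ref{ass:list}. The interval $\widehat C_n$ does not use $v_n$, and it keeps its coverage when all candidates are wrong.

For $K_n=1$, the bound is $2z(nv_n)^{1/2}$, so the interval of Einmahl and He (2026) is asymptotically minimax. The following corollary shows how far this length extends.

\begin{corollary}\label{cor}
Let $\limsup v_n<\tau(1-\tau)$. Every sequence of lists of at most $K_n$ partitions admits valid intervals with $L_n(C_n)\le(1+o(1))2z(nv_n)^{1/2}$ if and only if $\log K_n=o(nv_n)$.
\end{corollary}

\section{Examples}\label{sec:ex}

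\emph{Twin groups.} Let $m=2$, so that $4\Lambda(\lambda,1/2)=-2\log\{(1+e^{-\lambda})/2\}$. We have $w\le\Psi(v,\kappa)$ if and only if $\sup_\lambda\{4w\Lambda(\lambda,1/2)-\lambda v\}\le\kappa$. Hence, for $v>0$, $\Psi(v,\kappa)$ is the solution $w\ge v$ of
\begin{equation}\label{eq:twins}
2w\bigl\{\log2-\mathrm H\bigl(v/(2w)\bigr)\bigr\}=\kappa,
\end{equation}
where $\mathrm H(x)=-x\log x-(1-x)\log(1-x)$. On the exponential scale, this says that $2nw$ pairs of fair coins contain only $nv$ discordant pairs with probability $e^{-n\kappa}$. Table~\ref{tab} gives some values.

\begin{table}[h]
\centering
\caption{Unavoidable lengthening for $m=2$, from \eqref{eq:twins}. The values are asymptotic and apply when $\Psi\le\tau_*/2$.}\label{tab}
\medskip
\begin{tabular}{lccccc}
\hline
$(\log K_n)/(nv_n)$&0.0095&0.037&0.21&0.74&2.53\\
Length relative to known groups&1.05&1.10&1.25&1.50&2.00\\
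\hline
\end{tabular}
\end{table}

For the median and $v\le1/4$, the i.i.d.\ value $W=1/4$ is reached exactly when $\kappa\ge\{\log2-\mathrm H(2v)\}/2$. Thus $e^{0.011n}$ candidates can cancel a variance reduction of $20\%$, and $2^{n/2}$ candidates can cancel any reduction. These are tiny fractions of all $n^{n/2+o(n)}$ pairings.

\medskip
\emph{Larger groups.} For $p=1/2$, $D(Y)$ has mean $m/4$ and variance $m/\{8(m-1)\}$. Therefore $4\Lambda(\lambda,1/2)=\lambda-\lambda^2/\{4(m-1)\}+O(\lambda^3)$, and
\[
\frac{\Psi(v,\kappa)}v=1+(1+o(1))\Bigl\{\frac{\kappa}{(m-1)v}\Bigr\}^{1/2}\qquad\text{as }\kappa/v\to0.
\]
In this regime, groups of size $m$ allow $m-1$ times the value of $\log K_n$ at the same price as twins.

\medskip
\emph{A structured list.} Theorem~\ref{thm:lower} concerns the worst list, and some long lists cost nothing. Take the exponentially many partitions into stretches of at least two consecutive indices. Read indices cyclically. Under Assumption~\ref{ass:list}, the indicator $(B_i-B_{i-1})(B_i-B_{i+1})$ has mean
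\[
p_i(1-p_i)+(p_i-p_{i-1})(p_i-p_{i+1})=p_i(1-p_i).
\]
The sum of these indicators has mean $nV_n$ and variance at most $5nV_n$. Under Assumption~\ref{ass:var}, $\widehat B$ and $B$ differ in $O_P((nV_n)^{1/2})$ coordinates, so the same sum computed from $\widehat B$ is ratio consistent for $nV_n$. This way of cancelling unknown jumps comes from the change-point literature; see Hao, Niu and Xiao (2023).

\section{Proofs}\label{sec:proofs}

We begin with some notation and three lemmas. Write $q=1-p$, let $\varphi$ be the standard normal density, and let $\|\cdot\|$ denote total variation distance. Changing one coordinate of $b$ changes $D(b)$ by at most $1$. Moreover, if $G$ is normal with mean $-\lambda m/(m-1)$ and variance $2\lambda/(m-1)$, we have the Hubbard--Stratonovich identity
\begin{equation}\label{eq:HS}
e^{-\lambda D(b)}=Ee^{G|b|},\qquad b\in\{0,1\}^m.
\end{equation}

For $p\in\{0,1\}$ we have $\Lambda(\lambda,p)=0$, and we set $h(\lambda,p)=0$. For $0<p<1$, the supremum in \eqref{eq:Lambda} is attained at the unique $h=h(\lambda,p)$ for which the Curie--Weiss law
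\[
P_{\lambda,p}(b)\propto p^{|b|}q^{m-|b|}e^{h|b|-\lambda D(b)},\qquad b\in\{0,1\}^m,
\]
has Bernoulli$(p)$ marginals. This $h$ is smooth by the implicit function theorem. Let
\[
d(\lambda,p)=P_{\lambda,p}(b_1=1,b_2=0),\qquad
I(\lambda,p)=\frac1m\sum_bP_{\lambda,p}(b)\log\frac{P_{\lambda,p}(b)}{P_{0,p}(b)}.
\]
The mean of $D$ under $P_{\lambda,p}$ is $md(\lambda,p)$, and hence
\begin{equation}\label{eq:dual}
\Lambda(0,p)=0,\qquad\partial\Lambda/\partial\lambda=d,\qquad\Lambda=\lambda d+I.
\end{equation}

\begin{lemma}\label{lem:CW}
Let $0<p<1$ and $\lambda\ge0$.
\begin{enumerate}
\item[(i)] $0\le\Lambda(\lambda,p)\le\min(\lambda pq,\log2)$ and $|h(\lambda,p)|\le\lambda$.
\item[(ii)] $P_{\lambda,p}$ is the law of $m$ conditionally independent Bernoulli$(r)$ variables, for a random $r$ with $Er=p$ and $Er(1-r)=d(\lambda,p)$.
\item[(iii)] $\Lambda(\lambda,p)\ge4pq\,\Lambda(\lambda,1/2)$.
\end{enumerate}
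\end{lemma}

\begin{proof}
(i) Taking $h=0$ gives $\Lambda\ge0$, and Jensen's inequality gives $\Lambda\le\lambda pq$. The expectation in \eqref{eq:Lambda} is at least $\max\{q^m,(pe^h)^m\}\ge q^{mq}(pe^h)^{mp}$, so $\Lambda\le\mathrm H(p)\le\log2$. Given the other coordinates, the odds of $b_1=1$ lie between $(p/q)e^{h-\lambda}$ and $(p/q)e^{h+\lambda}$. The marginal odds are $p/q$, which forces $|h|\le\lambda$.

(ii) Insert \eqref{eq:HS} in the definition of $P_{\lambda,p}$. This gives the representation with $r=pe^{G+h}/(q+pe^{G+h})$, after reweighting the law of $G$ by $(q+pe^{G+h})^m$. The moments follow from the law of $(b_1,b_2)$.

(iii) In terms of the spins $x_i=2b_i-1$, the law $P_{\lambda,p}$ is proportional to
\[
\exp\Bigl(\beta\sum_{i<j}x_ix_j+y\sum_ix_i\Bigr),\qquad\beta=\frac{\lambda}{2(m-1)},
\]
for some $y$, with $y=0$ if $p=1/2$. Let $f(y)$ be the mean of a spin in the model with the same $\beta$ and $m-1$ spins. Griffiths, Hurst and Sherman (1970) proved that, for nonnegative pair interactions, the mean spin is a concave function of the field $y\ge0$. As $f$ is odd, $f'$ is even and nonincreasing on $[0,\infty)$. Hence
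\[
1-\frac{d(\lambda,p)}{pq}
=P_{\lambda,p}(b_2=1\mid b_1=1)-P_{\lambda,p}(b_2=1\mid b_1=0)
=\frac12\int_{y-\beta}^{y+\beta}f'
\]
is largest at $y=0$. (This is a simple case of the inequality of Ding, Song and Sun, 2023.) Thus $d(\lambda,p)\ge4pq\,d(\lambda,1/2)$. Integrate over $\lambda$ using \eqref{eq:dual}.
\end{proof}

The second lemma controls the variance estimator for an arbitrary, possibly incorrect, partition.

\begin{lemma}\label{lem:exp}
Let $B_i$ be independent Bernoulli$(p_i)$ variables, let $\lambda>0$, and put $Z_i=h(\lambda,p_i)(B_i-p_i)+\Lambda(\lambda,p_i)$. If all groups of $\pi$ have at least $m$ elements, then
\[
E\exp\Bigl(\sum_{i=1}^nZ_i-\lambda D_\pi(B)\Bigr)\le1.
\]
\end{lemma}

\begin{proof}
Let $M_J=\exp(\sum_{i\in J}Z_i-\lambda D(B_J))$. By independence it suffices to show that $EM_J\le1$ whenever $|J|\ge m$. Put $\phi_i(x)=E\exp(Z_i+xB_i)$. By \eqref{eq:HS} and the definition of $h(\lambda,p_i)$, we have $E\phi_i(G)^m=1$. If $|J|=m$, then \eqref{eq:HS} and H\"older's inequality give
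\[
EM_J=E\prod_{i\in J}\phi_i(G)\le1.
\]

Now let $|J|=k>m$, and let $A$ range over the $m$-subsets of $J$. Each index lies in $c=\binom{k-1}{m-1}$ of these sets, and each pair lies in $c(m-1)/(k-1)$ of them. Counting discordant pairs gives $\sum_AD(B_A)=cD(B_J)$, so $M_J=\prod_AM_A^{1/c}$. The inequality of Finner (1992) states that $E\prod_AM_A^{1/c}\le\prod_A(EM_A)^{1/c}$ if the $B_i$ are independent, $M_A\ge0$ depends only on $B_A$, and each index lies in $c$ sets. Hence $EM_J\le1$.
\end{proof}

The third lemma is a standard form of soft covering; see Wyner (1975) and Cuff (2013).

\begin{lemma}\label{lem:cover}
Let $P_\pi$ be laws on a finite set, indexed by a random $\pi$. Let $\bar P=EP_\pi$, and let $B\sim P_\pi$ given $\pi$. For all $K\in\mathbb N$ and $t\in\mathbb R$ there are $\pi_1,\dots,\pi_K$ with
\[
\Bigl\|K^{-1}\sum_{j=1}^KP_{\pi_j}-\bar P\Bigr\|\le P\Bigl(\log\frac{P_\pi(B)}{\bar P(B)}>t\Bigr)+(e^t/K)^{1/2}.
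\]
\end{lemma}

\begin{proof}
Draw the $\pi_j$ independently, and let $P'_\pi(b)=P_\pi(b)\mathds 1\{P_\pi(b)\le e^t\bar P(b)\}$. The variance of $K^{-1}\sum_jP'_{\pi_j}(b)$ is at most $e^t\bar P(b)^2/K$. Summing standard deviations over $b$ bounds the contribution of $P'$ to the expected distance by the second term. The contribution of $P-P'$ is at most its expected mass, which is the first term.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:W}]
The Bernoulli$(\tau)$ law is always feasible, and the constraints are linear in $(\mu,v,\kappa)$. So $W$ is nonnegative, concave and nondecreasing. The function $\Lambda(\lambda,\cdot)$ is bounded and lower semicontinuous. By weak compactness, the supremum defining $W$ is therefore attained and $W$ is upper semicontinuous. Concavity gives
\begin{equation}\label{eq:scale}
W(cv,c\kappa)\ge cW(v,\kappa),\qquad0\le c\le1,
\end{equation}
which together with monotonicity implies lower semicontinuity. As an infimum of nondecreasing linear functions, $\Psi$ is concave, nondecreasing, upper semicontinuous and homogeneous of degree one. It is continuous for the same reason as $W$.

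Lemma~\ref{lem:CW}(iii) gives $W\le\Psi$. For $u=\min(\Psi,\tau_*/2)$, the measure with masses $1-\tau-2u$, $4u$ and $\tau-2u$ at $0$, $1/2$ and $1$ is feasible. This proves \eqref{eq:sandwich}.

By Lemma~\ref{lem:CW}(i), every $\mu$ with mean $\tau$ is feasible if $\int pq\,d\mu\le v$ or $\kappa\ge\log2$. Over all $\mu$ with mean $\tau$, the integral $\int pq\,d\mu$ fills $[0,\tau(1-\tau)]$. Lemma~\ref{lem:CW}(i) and $d(0,1/2)=1/4$ also give
\begin{equation}\label{eq:Psi}
\Psi(v,\kappa)\ge\max\{v,\kappa/(4\log2)\},\qquad\Psi(v,0)=v.
\end{equation}
The remaining claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $S=|B|$, which has mean $n\tau$ and variance $nV_n$. Almost surely there are no ties, so $B$ and $\widehat B$ differ in $|S-\lceil n\tau\rceil|$ coordinates. Thus
\begin{equation}\label{eq:plug}
\max_{\pi\in\mathcal P_n}|D_\pi(\widehat B)-D_\pi(B)|\le|S-n\tau|+1.
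\end{equation}
Let $t=(nV_n)^{2/3}$ and fix $\lambda>0$. By Lemma~\ref{lem:exp}, Markov's inequality and the union bound,
\[
\sum_iZ_i\le\lambda\min_{\pi\in\mathcal P_n}D_\pi(B)+\log K_n+t
\]
with probability at least $1-e^{-t}$. Lemma~\ref{lem:CW}(i) bounds the variance of $\sum_iZ_i$ by $\lambda^2nV_n$. Apply Chebyshev's inequality to this sum and to $S$, and use \eqref{eq:plug}. With probability at least $1-e^{-t}-2(nV_n)^{-1/3}$,
\[
\sum_i\Lambda(\lambda,p_i)\le\lambda(n\widehat V_{\min}+2t+1)+\log K_n+t.
\]
For each $\lambda$, this event says that $\widehat V_{\min}$ is at least a certain nonrandom number. The events are therefore nested, and their intersection over $\lambda>0$ obeys the same probability bound. On the intersection, taking for $\mu$ the empirical distribution of the $p_i$ gives
\begin{equation}\label{eq:key}
V_n\le W(\widehat V_{\min}+\delta_nV_n,\ \kappa_n+\delta_nV_n),\qquad\delta_n=\frac{2t+1}{nV_n}\to0.
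\end{equation}

Both $W$ and $\min(\Psi,1)$ are uniformly continuous, being continuous and constant outside a bounded set. If $V_n\ge\tau_*/2$, then \eqref{eq:key} directly gives $\widehat W\ge(1-o(1))V_n$. If $V_n<\tau_*/2$, then \eqref{eq:key}, \eqref{eq:sandwich} and homogeneity give
\[
\Psi(\widehat V_{\min}/V_n+\delta_n,\ \kappa_n/V_n+\delta_n)\ge1.
\]
Hence $\Psi(\widehat V_{\min},\kappa_n)\ge(1-o(1))V_n$, and \eqref{eq:sandwich} again yields $\widehat W\ge(1-o(1))V_n$. The $o(1)$ terms are nonrandom. Up to a null set, $\widehat C_n$ covers $\bar Q_n(\tau)$ whenever $|S-n\tau|<z(n\widehat W)^{1/2}$. The Lindeberg central limit theorem now gives \eqref{eq:valid}.

For a correct $\pi$ we have $ED_\pi(B)=nV_n$. If the list contains such a $\pi$ and $V_n\le v_n$, then \eqref{eq:plug} gives $E\widehat V_{\min}\le c_nv_n$, where $c_n=1+(nv_n)^{-1/2}+(nv_n)^{-1}\to1$. Since $N(\widehat C_n)\le2n\widehat c$, Jensen's inequality and \eqref{eq:scale} yield
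\[
EN(\widehat C_n)\le2z\{nW(c_nv_n,\kappa_n)\}^{1/2}\le2z\{c_nnW(v_n,\kappa_n)\}^{1/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We construct two priors under which the data have asymptotically the same law. Under the first, $V_n$ is close to $W(v_n,\kappa_n)$, which forces a valid interval to be long. Under the second, $V_n\le v_n$.

By Proposition~\ref{prop:W} we may assume $K_n\le2^n$. Put $w_n=nW(v_n,\kappa_n)$, so that $w_n\ge nv_n\to\infty$. Given a list, let $e_n(C)$ be the supremum of $P(\bar Q_n(\tau)\notin C)$ over the distributions for which the list contains a correct partition and $nV_n\ge w_n/2$. Define
\[
R_n=\max_{\text{lists}}\ \inf_C\Bigl\{\frac{L_n(C)}{w_n^{1/2}}+\frac{(e_n(C)-\alpha)_+}{\varphi(z)}\Bigr\},
\]
and let $\mathcal P_n$ attain the maximum, which is over a finite set. Valid intervals have $(e_n(C_n)-\alpha)_+\to0$, so it suffices to prove $\liminf R_n\ge2z$. We work along a subsequence on which $R_n$ tends to its lower limit and
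\[
w_n/n\to\omega,\qquad nv_n/w_n\to a\in[0,1],\qquad(\log K_n)/w_n\to\gamma.
\]
Here $\gamma<\infty$ by \eqref{eq:sandwich}, \eqref{eq:Psi} and $\kappa_n\le\log2$.

\medskip
\emph{Step 1: the parameters.}
There is a finite measure $\mu$ on $(0,1)$ such that
\begin{equation}\label{eq:mu}
\int pq\,d\mu=1,\qquad\omega\int p\,d\mu\le\tau,\qquad\omega\int q\,d\mu\le1-\tau,
\end{equation}
and $\int\Lambda(\lambda,p)\,d\mu\le\lambda a+\gamma$ for all $\lambda$. If $\omega=0$, take mass $4$ at $1/2$ and use $W\le\Psi$. If $\omega>0$, then $\omega=W(a\omega,\gamma\omega)$ by continuity; restrict a maximizing measure to $(0,1)$ and divide it by $\omega$.

By \eqref{eq:dual} and Lemma~\ref{lem:CW}(i), $d(\lambda,p)\le(\log2)/\lambda$. So, as $\lambda\to\infty$, $P_{\lambda,p}$ tends to the law $P_{\infty,p}$ of $m$ equal Bernoulli$(p)$ variables. The definitions of $d$ and $I$ extend continuously to $\lambda=\infty$, where Lemma~\ref{lem:CW}(ii) holds with $r\in\{0,1\}$. We can choose $\lambda\in[0,\infty]$ such that
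\begin{equation}\label{eq:lambda}
\int d(\lambda,p)\,d\mu=a,\qquad\int I(\lambda,p)\,d\mu\le\gamma.
\end{equation}
Indeed, the first integral moves continuously from $1$ to $0$. The inequality then follows from \eqref{eq:dual}, together with Fatou's lemma when $a=0$ and $\lambda=\infty$. If $\gamma=0$, then $P_{\lambda,p}=P_{0,p}$ for $\mu$-almost all $p$, and so $a=1$. Thus $a<1$ implies $\gamma>0$.

From now on we use only \eqref{eq:mu} and \eqref{eq:lambda}. By Carath\'eodory's theorem we may assume that $\mu$ has finitely many atoms $u_1,\dots,u_s\in(0,1)$, with masses $c_1,\dots,c_s>0$.

\medskip
\emph{Step 2: the distributions.}
Fix $\eta\in(1/2,1)$. Put $k=\lfloor w_n^{2/3}\rfloor$ and $k'=\lfloor(nv_n)^{1/2}\rfloor$, and for $l=1,\dots,s$ put
\[
g_l=\lfloor\eta c_lw_n/m\rfloor,\qquad n_l=m(g_l+k+k'),\qquad t_l=m\lfloor g_lu_l\rfloor.
\]
Let $\sigma_l^2=n_lu_l(1-u_l)$ and $\sigma^2=\sum_l\sigma_l^2$, so that $\sigma^2/w_n\to\eta$. Let $T=3smk$. Split the indices in a fixed way into the following sets.
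\begin{itemize}
\item Blocks of sizes $n_1,\dots,n_s$. An observation $X_i$ in a block is uniform on $(-1,0)$ with probability $r_i$, and otherwise uniform on $(T,T+1)$.
\item $3sk$ central groups of size $m$. Observations in the $j$th are uniform on $(m(j-1),mj)$.
\item A low group of $n_-=\lfloor n\tau-\sum_lt_l-2smk\rfloor$ observations, uniform on $(-1,0)$.
\item A high group of the remaining $n_+$ observations, uniform on $(T,T+1)$.
\end{itemize}
This is possible for large $n$, since by \eqref{eq:mu} the limits of $n_-/n$ and $n_+/n$ are at least $(1-\eta)\tau$ and $(1-\eta)(1-\tau)$. Every partition in our list keeps the central, low and high groups, and divides each block into groups of size $m$.

Only the $r_i$ remain to be chosen. With $\theta=\sum_ir_i$, we have $n\bar F_n(x)=n_-+\theta+x$ on $[0,T]$. Hence, if
\begin{equation}\label{eq:range}
-smk/2\le\theta-\sum_lt_l\le3smk/2,
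\end{equation}
then
\begin{equation}\label{eq:target}
\bar Q_n(\tau)=n\tau-n_--\theta\in(0,T),\qquad0\le nV_n-\sum_ir_i(1-r_i)\le m/4.
\end{equation}

In the rest of the proof, $B$ is the vector of indicators $\mathds 1\{X_i<0\}$ in the blocks, and $S_l$ is its sum in block $l$. The conditional law of the data given $B$ does not depend on the $r_i$. So every law for $B$ determines a law for the data, with the same total variation distances. Let $P_*$ be the law under which the $S_l$ are independent and uniform on the integers in $[t_l,t_l+mk)$, and $B$ is uniform given these sums.

\medskip
\emph{Step 3: a prior with large variance.}
Draw $\theta_l$ independently and uniformly from $[t_l,t_l+mk)$, and set $r_i=\theta_l/n_l$ throughout block $l$. Every partition of the above form is correct, and \eqref{eq:range} holds. Uniformly over the prior, $\theta_l/n_l\to u_l$ and $nV_n/w_n\to\eta$.

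Given $\theta_l$, the sum $S_l$ is binomial. By the local limit theorem for the binomial distribution, the joint density of $(\theta_l,S_l)$ at $(x,j)$ is within $o(1)$ in $L^1$ of
\[
(mk)^{-1}\mathds 1\{t_l\le x<t_l+mk\}\,\sigma_l^{-1}\varphi\bigl((x-j)/\sigma_l\bigr).
\]
Replacing $x$ by $j$ in the indicator costs $O(\sigma_l/k)=o(1)$ in $L^1$. Given the sums, $B$ is uniform whatever the $\theta_l$. Hence, up to $o(1)$ in total variation, $B$ has law $P_*$ and $\theta-|B|$ is an independent $\mathcal N(0,\sigma^2)$ variable.

For any confidence interval $C$, define the statistic
\[
\Gamma=\int_{C\cap(0,T)}\sigma^{-1}\varphi\Bigl(\frac{x-(n\tau-n_--|B|)}{\sigma}\Bigr)\,dx\in[0,1].
\]
By \eqref{eq:target}, the coverage probability averaged over the prior is $E_*\Gamma+o(1)$. Since $\eta>1/2$,
\begin{equation}\label{eq:Gamma}
E_*\Gamma\ge1-e_n(C)-o(1),
\end{equation}
uniformly in $C$ and for every list of the above form.

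\medskip
\emph{Step 4: the list and a prior with small variance.}
We claim that there is such a list, and a prior on the $r_i$, with the following properties: the list always contains a correct partition, $V_n\le v_n$ always holds, and the law of $B$ is within $o(1)$ of $P_*$. If $a=1$, the prior of Step~3 and a single partition will do, because $\eta<1$. So let $a<1$, and recall that then $\gamma>0$.

Let $\pi$ divide the blocks, independently and uniformly at random, into numbered groups of size $m$. Give each group of block $l$ a common value $r$, as follows.
\begin{itemize}
\item In the first $g_l$ groups, draw $r$ as in Lemma~\ref{lem:CW}(ii) for $P_{\lambda,u_l}$.
\item In the next $k'$ groups, take $r=1/2$.
\item Among the last $k$ groups, take $r=1$ in the first $U_l$ and $r=0$ in the others, where $U_l$ is uniform on $\{0,\dots,k-1\}$.
\end{itemize}
All draws are independent. Let $P_\pi$ be the law of $B$ given $\pi$, and let $\bar P=EP_\pi$.

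We first show that $\|\bar P-P_*\|\to0$. Write $S_l=t_l+mA_l+J_l+mU_l$, with $A_l\in\mathbb Z$ and $J_l\in\{0,\dots,m-1\}$. The pair $(A_l,J_l)$ is independent of $U_l$, and $E|A_l|=O(w_n^{1/2})$. Dropping $mA_l$ therefore changes the law of $S_l$ by at most $E|A_l|/k=o(1)$. The residue $J_l$ is asymptotically uniform, because $S_l$ contains an independent binomial$(mk',1/2)$ summand and $k'\to\infty$. Thus $S_l$ is within $o(1)$ of its law under $P_*$. Under $\bar P$ the blocks are independent and $B$ is uniform given the sums, which gives $\|\bar P-P_*\|\to0$.

Next we bound the likelihood ratio. Binomial probabilities are at most $1$, so for $b$ with block sums $j_1,\dots,j_s$,
\[
\bar P(b)=\prod_l\bar P(S_l=j_l)\binom{n_l}{j_l}^{-1}\ge\prod_l\bar P(S_l=j_l)\,u_l^{j_l}(1-u_l)^{n_l-j_l}.
\]
With probability tending to one, each $S_l$ takes a value of probability at least $n_l^{-2}$. Let $B_{lj}$, $j\le g_l$, be the parts of $B$ in the first $g_l$ groups of block $l$. They are independent with laws $P_{\lambda,u_l}$, and $P_\pi(B)\le\prod_{l,j}P_{\lambda,u_l}(B_{lj})$. The law of large numbers and \eqref{eq:lambda} give
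\[
\log\frac{P_\pi(B)}{\bar P(B)}
\le\sum_{l=1}^s\sum_{j=1}^{g_l}\log\frac{P_{\lambda,u_l}(B_{lj})}{P_{0,u_l}(B_{lj})}+O_P(k+k'+\log w_n)
\le(\eta\gamma+o_P(1))w_n.
\]
Since $\log K_n=(\gamma+o(1))w_n$, Lemma~\ref{lem:cover} with $t=(1+\eta)\gamma w_n/2$ provides $\pi_1,\dots,\pi_{K_n}$ such that
\[
\Bigl\|K_n^{-1}\sum_{j=1}^{K_n}P_{\pi_j}-P_*\Bigr\|\to0.
\]
These partitions, completed by the fixed groups, form our list. Choose one of them uniformly and draw the $r_i$ as above. The chosen partition is correct.

It remains to check the variance. We have $\theta-\sum_lt_l=m\sum_lU_l+O_P(w_n^{1/2})$, so \eqref{eq:range} holds with probability tending to one. If $a>0$, the law of large numbers, Lemma~\ref{lem:CW}(ii) and \eqref{eq:lambda} give
\[
\sum_ir_i(1-r_i)=(\eta a+o_P(1))w_n=(\eta+o_P(1))nv_n.
\]
If $a=0$, then $\lambda=\infty$ and this sum equals $smk'/4=o(nv_n)$. In both cases \eqref{eq:target} shows that $V_n\le v_n$ with prior probability tending to one. Conditioning the prior on this event changes the law of $B$ by $o(1)$, and the claim is proved.

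\medskip
\emph{Step 5: the length.}
For every Borel set $A$,
\[
\int_A\varphi\le\varphi(z)\operatorname{Leb}(A)+\int(\varphi-\varphi(z))_+=1-\alpha+\varphi(z)\{\operatorname{Leb}(A)-2z\}.
\]
An interval $C$ contains all observations of the central groups whose supports it meets, except for at most two groups. Hence
\[
N(C)+2m\ge\operatorname{Leb}\bigl(C\cap(0,T)\bigr)\ge\sigma\Bigl\{2z+\frac{\Gamma-1+\alpha}{\varphi(z)}\Bigr\}.
\]
Take expectations under the prior of Step~4. The mean of $N(C)$ is at most $L_n(C)$. The mean of $\Gamma$ is $E_*\Gamma+o(1)$, since $\Gamma$ is bounded. By \eqref{eq:Gamma},
\[
L_n(C)\ge\sigma\Bigl\{2z-\frac{(e_n(C)-\alpha)_+}{\varphi(z)}-o(1)\Bigr\},
\]
uniformly in $C$. As $\sigma^2/w_n\to\eta<1$, we obtain $\liminf R_n\ge2z\eta^{1/2}$. Let $\eta\uparrow1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
By Theorems~\ref{thm:upper} and~\ref{thm:lower}, such intervals exist for all lists if and only if $W(v_n,\kappa_n)/v_n\to1$. Proposition~\ref{prop:W} and concavity in $\kappa$ give
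\[
v_n+\min\{\kappa_n/\log2,\,1\}\{\tau(1-\tau)-v_n\}\le W(v_n,\kappa_n)\le v_n\Psi(1,\kappa_n/v_n).
\]
Since $\Psi$ is continuous and $\Psi(1,0)=1$, the ratio tends to $1$ if and only if $\kappa_n=o(v_n)$.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Abadie, A. and Imbens, G. W. (2008). Estimation of the conditional variance in paired experiments. \emph{Annales d'\'Economie et de Statistique} 91/92, 175--187.
\item Bai, Y., Huang, X., Romano, J. P., Shaikh, A. M. and Tabord-Meehan, M. (2025). A new design-based variance estimator for finely stratified experiments. arXiv:2503.10851.
\item Cuff, P. (2013). Distributed channel synthesis. \emph{IEEE Transactions on Information Theory} 59, 7071--7096.
\item Ding, J., Song, J. and Sun, R. (2023). A new correlation inequality for Ising models with external fields. \emph{Probability Theory and Related Fields} 186, 477--492.
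\item Einmahl, J. H. J. and He, Y. (2026). Tighter confidence intervals for quantiles of heterogeneous data. arXiv:2601.17302.
\item Finner, H. (1992). A generalization of H\"older's inequality and some probability inequalities. \emph{Annals of Probability} 20, 1893--1901.
\item Griffiths, R. B., Hurst, C. A. and Sherman, S. (1970). Concavity of magnetization of an Ising ferromagnet in a positive external field. \emph{Journal of Mathematical Physics} 11, 790--795.
\item Hao, N., Niu, Y. S. and Xiao, H. (2023). Equivariant variance estimation for multiple change-point model. \emph{Electronic Journal of Statistics} 17, 3811--3853.
\item Mattner, L. and Tasto, C. (2015). Confidence intervals for average success probabilities. \emph{Probability and Mathematical Statistics} 35, 301--312.
\item Shorack, G. R. and Wellner, J. A. (1986). \emph{Empirical Processes with Applications to Statistics}. Wiley.
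\item Sula, E. and Gastpar, M. (2019). On Wyner's common information in the Gaussian case. arXiv:1912.07083.
\item Tsybakov, A. B. (2003). Optimal rates of aggregation. In \emph{Learning Theory and Kernel Machines}, 303--313. Springer.
\item Woodruff, R. S. (1952). Confidence intervals for medians and other position measures. \emph{Journal of the American Statistical Association} 47, 635--646.
\item Wyner, A. D. (1975). The common information of two dependent random variables. \emph{IEEE Transactions on Information Theory} 21, 163--179.
\item Ye, K. (2026). Variance-adaptive confidence regions for fixed-benchmark binomial mixtures, with application to LLM evaluation. arXiv:2611.21266.
\end{list}

\end{document}
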